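# The Singular Arc in Multi-Bang Control of Plane Elasticity: Structure and Sharp Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the convex multi-bang control problem for the plane Lamé system with eight control states on two concentric squares. The singular arc is the set where the optimal control misses these states. For scalar problems the state equals the target on this set, but for vector-valued problems it need not. We find the condition that takes the place of this identity and prove that it is complete: every admissible control satisfying it is a strong limit of optimal controls, for targets that are changed only in arbitrarily small discs. These changes may have large amplitude. We then bound the largest area that the singular arc can have in an interior region near which the target is prescribed. This area is positive for every $H^2$ target. When the target is scaled up, we determine its exact exponential rate of decay in terms of the target and the Lamé constants.

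## 1. Introduction

Suppose that an elastic plate is deformed by actuators with only a few settings each. A convex relaxation makes the choice of the best settings tractable, but its solution may ask for intermediate values. One would like to read off from the desired deformation where this can happen.

For scalar elliptic equations $Ay=u$ this is possible. Clason and Kunisch [8, Prop. 2.3] showed that the state $y$ equals the target $z$ on the singular arc. For smooth $z$ it follows that there is no singular arc where $Az$ lies outside the range of the control.

The thesis [1] treats the vector-valued problem

$$\min_u\ \frac\alpha2\|y-z\|_{L^2}^2+\int_\Omega\max(|u|_\infty,1)\,dx\qquad\text{s.t. } Ay=u,\quad u(x)\in U:=[-2,2]^2, \tag{1.1}$$

where $A$ is the Lamé operator with constants $\lambda,\mu$. The control states are $B=\{(\pm1,\pm1),(\pm2,\pm2)\}$. We write $u_z$ for the optimal control and $\mathcal S(z)=\{u_z\notin B\}$ for its singular arc. An example with the vector Laplacian in [1, Section 6.3] shows that $y=z$ can fail on $\mathcal S(z)$.

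Clason, Tameling and Wirth [9, 10] later proved that targets with a multi-bang solution are dense and that the control is stable where the adjoint state determines it uniquely. They also observed singular arcs numerically. Genericity of bang-bang controls is studied in [12]. To our knowledge, the following question has not been treated.

*If the target is known only near a region $\omega$, what can be said about the singular arc in $\omega$, and how large can it be?*

The answer involves the cofactor operator $A^\sharp$ of $A$ and the four directions

$$\mathcal N=\{(1,0),\ (0,1),\ (1,1)/\sqrt2,\ (1,-1)/\sqrt2\}.$$

We describe it here for $z\in H^2$, although the theorems cover all $z\in L^2$. Where the control lies inside an edge of direction $n$ between two control states, we have $n\cdot A^\sharp(y-z)=0$. Where it lies inside a two-dimensional face, we have $y=z$. This is easy to prove (Theorem 5.2). Our first main result is the converse stated in the abstract (Theorem 5.4).

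For the second main result, put

$$m_z=\min_{n\in\mathcal N}|n\cdot A^\sharp z|,\qquad \tau=\sqrt2\left(\frac{\lambda+2\mu}{\mu}-\frac{\mu}{\lambda+2\mu}\right).$$

For measurable $\omega\Subset\Omega$ of positive measure we prove

$$c\int_\omega e^{-m_z/\tau}\,dx\ \le\ \sup_{z'=z\text{ near }\overline\omega}|\mathcal S(z')\cap\omega|\ \le\ C\exp\Big(-\frac1\tau\operatorname*{ess\,inf}_\omega m_z\Big), \tag{1.2}$$

with positive constants that depend neither on $z$ nor on $\alpha$. So no local condition on a smooth target excludes a singular arc. The threshold of the scalar theory is replaced by an exponential law, and the constant $\tau$ is sharp.

Chapters 2, 3 and 4 provide tools from elasticity, real analysis and convex analysis. Chapter 5 contains the structure theorem and its converse. We prove (1.2) in Chapter 6 and name some open problems in Chapter 7.

## 2. Linearised Elasticity Equation and its Cofactor

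Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz domain, $\Gamma_0\subset\partial\Omega$ has positive length, and $\alpha>0$, $\mu>0$, $\lambda+\mu>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let

$$A=-\mu\Delta-(\lambda+\mu)\nabla\operatorname{div},\qquad A^\sharp=-(\lambda+2\mu)\Delta+(\lambda+\mu)\nabla\operatorname{div}.$$

Then $A^\sharp A=\mu(\lambda+2\mu)\Delta^2$. This is the classical identity behind Galerkin's representation of displacements.

Let $Su$ be the weak solution of $Ay=u$ that is clamped on $\Gamma_0$ and traction free on the rest of the boundary [1, Section 2.1]. The operator $S$ is bounded, self-adjoint and injective on $L^2(\Omega,\mathbb R^2)$. By interior regularity, $S\colon L^2\to H^2_{\rm loc}$ and $S^2\colon L^2\to H^4_{\rm loc}$ are continuous. Self-adjointness gives $SAy=y$ for compactly supported $y\in H^2$.

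Set

$$\kappa=\frac{\lambda+2\mu}{\mu}>1,\qquad a=\frac{\kappa+\kappa^{-1}}2,\qquad b=\frac{\kappa-\kappa^{-1}}2,$$

so that $\tau=2\sqrt2\,b$. The symbols of the two operators satisfy

$$M(\xi):=A^\sharp(\xi)A(\xi)^{-1}=a\operatorname{Id}-bR(\xi),\qquad R(\xi)=2\frac{\xi\xi^T}{|\xi|^2}-\operatorname{Id}. \tag{2.1}$$

We also write $M$ and $R$ for the corresponding Fourier multipliers. They are self-adjoint, and $M\ge\kappa^{-1}$.

If $\mathcal K$ is Kelvin's fundamental solution and $u$ is extended by zero, then $A^\sharp(\mathcal K*u)=Mu$. Since $A(Su-\mathcal K*u)=0$ in $\Omega$, interior estimates give

$$\|A^\sharp Su-Mu\|_{L^\infty(\omega)}\le C_\omega\|u\|\qquad\text{for }\omega\Subset\Omega. \tag{2.2}$$

### 2.1. Solutions of the Homogeneous Equation

The first lemma depends on the coupling of the two components and is false for the Laplacian.

**Lemma 2.1.** *Let $n$ be a unit vector and $\beta$ a scalar polynomial with $\Delta^2\beta=0$. Then there is a polynomial field $q$ with $Aq=0$ and $n\cdot q=\beta$.*

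*Proof.* Let $t\perp n$ be a unit vector, and use the coordinates $x_1=n\cdot x$, $x_2=t\cdot x$. Both $\partial_1$ and $\partial_2$ map the harmonic polynomials onto themselves. Choose a harmonic $h_1$ with $2\partial_2h_1=\Delta\beta$. Then $h_0=\beta-x_2h_1$ is harmonic. Choose harmonic $H_i$ with $\partial_1H_i=-h_i$. The Papkovich–Neuber field

$$q=\frac{2(\lambda+2\mu)}{\lambda+\mu}H_1t-\nabla(x_2H_1+H_0)$$

satisfies $n\cdot q=\beta$. Moreover $\Delta q=-2\nabla\partial_2H_1$ and $(\lambda+\mu)\operatorname{div}q=2\mu\,\partial_2H_1$, so $Aq=0$. ∎

The next lemma is a Runge theorem. We prove it by the duality argument of Lax [14] and Malgrange.

**Lemma 2.2.** *Let $O\Subset\Omega$ be an open disc and $K\subset\Omega\setminus\overline O$ a finite union of disjoint closed squares. If $Aq=0$ near $K$, then $q$ is a limit in $C^4(K)$ of fields $Sh$ with $h\in C_c^\infty(O,\mathbb R^2)$.*

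*Proof.* After enlarging the squares slightly, interior estimates reduce the claim to approximation in $L^2(K)$. Let $f\in L^2(K)$ be orthogonal to all $Sh$. Then $Sf=0$ in $O$. On the connected open set $\Omega\setminus K$ we have $ASf=0$, so $Sf$ is analytic there and vanishes. With a cutoff $\chi$ equal to one near $K$ we get $(f,q)=(Sf,A(\chi q))=0$. ∎

### 2.2. An Inequality of Caccioppoli Type

**Lemma 2.3.** *Let $\eta\in C_c^\infty(\mathbb R^2)$ with $0\le\eta\le1$. For all $V\in H^4(\mathbb R^2,\mathbb R^2)$,*

$$(A^2V,\eta^4V)\ge\frac{\mu^2}{4}\|\Delta(\eta^2V)\|^2-C\|V\|^2,\qquad C=C(\eta,\lambda,\mu).$$

*Proof.* Put $Y=\eta^2V$. The product rule gives

$$A(\eta^4V)=\eta^2(AY+r_1),\qquad \eta^2AV=AY+r_2,\qquad \eta^2\Delta V=\Delta Y+r_3,$$

with $|r_i|\le C(\eta|\nabla V|+|V|)$. Since $\|AY\|\ge\mu\|\Delta Y\|$, we obtain

$$(A^2V,\eta^4V)=(AY+r_2,AY+r_1)\ge\frac{\mu^2}{2}\|\Delta Y\|^2-C\|\eta\nabla V\|^2-C\|V\|^2.$$

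Integration by parts and the third identity give $\|\eta\nabla V\|^2\le2\|V\|\|\Delta Y\|+C\|V\|^2$. Young's inequality finishes the proof. ∎

## 3. Real Analysis

Weak derivatives are local: if two $H^k_{\rm loc}$ functions agree on a measurable set, then so do their derivatives up to order $k$, almost everywhere on that set. This allows the following definition.

**Definition 3.1.** A measurable function $f$ is *regular* on a measurable set $E$ if, up to a null set, $E$ is a countable union of measurable sets on each of which $f$ agrees with a function in $C^4(\mathbb R^2)$. The derivatives of these functions define derivatives of $f$ up to order four a.e. on $E$.

By the Lusin theorem for Sobolev functions [17, Section 3.10], every $f\in H^4_{\rm loc}(\Omega)$ is regular on $\Omega$. By locality, the derivatives just defined are its weak derivatives.

**Definition 3.2.** For $z\in L^2(\Omega,\mathbb R^2)$ and $n\in\mathcal N$, let $Z_n(z)$ be the largest set, up to null sets, on which $n\cdot Sz$ is regular. On this set put

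$$A_n^\sharp z=\mu(\lambda+2\mu)\,\Delta^2(n\cdot Sz).$$

Set $|A^\sharp_nz|=\infty$ outside $Z_n(z)$, and let $m_z=\min_{n\in\mathcal N}|A_n^\sharp z|$.

The largest set exists because regularity is preserved under countable unions. For $z\in H^2_{\rm loc}$ we have $Z_n(z)=\Omega$ and $A_n^\sharp z=n\cdot A^\sharp z$, as in the introduction.

These objects are local in $z$. Indeed, if $z=z'$ on an open set, then $S(z-z')$ is smooth and biharmonic there. Hence $Z_n$, $A_n^\sharp$ and $m$ agree for the two targets on that set.

We also need the Beurling transform $\mathcal T$. It is the isometry of $L^2(\mathbb C)$ with multiplier $\bar\xi/\xi$. The following sharp inequality comes from Astala's area distortion theorem [2]. In this form it is due to Eremenko and Hamilton [13]; it also follows from [3, Cor. 1.8].

**Theorem 3.3.** *If $D$ is a disc and $E\subset D$ is measurable with $|E|>0$, then*

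$$\int_{D\setminus E}|\mathcal T1_E|\,dx\le|E|\log\frac{|D|}{|E|}.$$

For $\xi=|\xi|e^{i\theta}$, the matrix $R(\xi)$ has the rows $(\cos2\theta,\sin2\theta)$ and $(\sin2\theta,-\cos2\theta)$. Hence $|R(fn)|=|\mathcal Tf|$ pointwise, for real $f$ and every constant unit vector $n$. Since $\int_E|\mathcal T1_E|\le|E|$ by the isometry, we get

$$\int_D|R(1_En)|\,dx\le|E|\log\frac{e|D|}{|E|}. \tag{3.1}$$

## 4. Convex Analysis

Let $g(v)=\alpha^{-1}\max(|v|_\infty,1)$ on $U$ and $g=\infty$ elsewhere. This function is affine on five closed *polygons*, namely the inner square and four trapezoids. These polygons, their twelve *edges* and their eight *vertices* are called *faces*. The vertices are the points of $B$, and the directions of the edges are those in $\mathcal N$.

Every point of $U$ lies in the relative interior $\operatorname{ri}F$ of exactly one face $F$. Let $T_F$ be the linear space parallel to $F$, and let $\Pi_F$ be the orthogonal projection onto $T_F$.

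**Lemma 4.1.** *For every face $F$ there is $c_F\in\mathbb R^2$ with $\partial g^*(c_F)=F$ and the following properties.*

*a) If $\partial g^*(q)$ meets $\operatorname{ri}F$, then $\Pi_F(q-c_F)=0$.*

*b) For $q$ near $c_F$, the set $\partial g^*(q)$ consists of the maximisers of $v\mapsto(q-c_F)\cdot v$ over $F$.*

*Proof.* The set $\partial g^*(q)$ is the convex hull of the points of $B$ that maximise $q\cdot v-g(v)$. By symmetry it suffices to check the following choices.

| Face $F$ | $\alpha c_F$ |
|---|---|
| inner square | $(0,0)$ |
| right trapezoid | $(1,0)$ |
| inner right edge | $(1/2,0)$ |
| outer right edge | $(2,0)$ |
| edge from $(1,1)$ to $(2,2)$ | $(1/2,1/2)$ |
| vertex $(1,1)$ | $(1/4,1/4)$ |
| vertex $(2,2)$ | $(1,1)$ |

On $F$ the function $q\cdot v-g(v)$ equals $(q-c_F)\cdot v$ plus a constant. If it has a maximum in $\operatorname{ri}F$, it is constant on $F$, which gives a). Points of $B$ that are not maximisers at $c_F$ are not maximisers for nearby $q$, which gives b). ∎

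## 5. Multi-Bang Control Problem

A measurable function $u\colon\Omega\to U$ is called *admissible*. Problem (1.1) has a unique solution $u=u_z$, which is characterised by

$$p=S(z-Su),\qquad u(x)\in\partial g^*(p(x))\quad\text{a.e.}; \tag{5.1}$$

see [1, Theorems 6.1 and 6.2]. Here we have divided the cost by $\alpha$.

### 5.1. Structure of the Solution

For admissible $u$ put $\mathcal A_F(u)=\{x:u(x)\in\operatorname{ri}F\}$. The singular arc is the union of the sets $\mathcal A_F(u_z)$ over all edges and polygons.

**Definition 5.1.** An admissible $u$ is *compatible with $z$* on a measurable set $E\subset\Omega$ if the following holds for almost every $x\in E\cap\mathcal A_F(u)$.

* If $F$ is an edge of direction $n$, then $x\in Z_n(z)$ and $n\cdot A^\sharp Su(x)=A_n^\sharp z(x)$.
* If $F$ is a polygon, then $x\in Z_n(z)$ for all $n\in\mathcal N$ and $Su(x)=z(x)$.

Nothing is required at vertices.

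In the polygon case, $Sz-S^2u$ agrees piecewise with $C^4$ fields $\Phi$. By locality, $A\Phi=z-Su=0$ a.e. on each piece. Applying locality to the $C^2$ field $A\Phi$ gives

$$\nabla^jA\Phi=0\quad\text{a.e. on the piece, for } j=0,1,2. \tag{5.2}$$

In particular $\Delta^2\Phi=0$ there. So the polygon condition implies the edge condition for all four directions.

**Theorem 5.2.** *For every $z\in L^2(\Omega,\mathbb R^2)$, the control $u_z$ is compatible with $z$ on $\Omega$.*

*Proof.* Write $u=u_z$. By (5.1) and Lemma 4.1 a),

$$\Pi_FSz=\Pi_F(S^2u+c_F)\quad\text{a.e. on }\mathcal A_F(u).$$

The right-hand side belongs to $H^4_{\rm loc}$, so $\Pi_FSz$ is regular on this set. For an edge we apply $\mu(\lambda+2\mu)\Delta^2$ to the identity. For a polygon, $p\in H^2_{\rm loc}$ is constant on $\mathcal A_F(u)$, so $z-Su=Ap=0$ a.e. there. ∎

The same proof works for $A=A^\sharp=-\Delta$. In that case it gives $m_z\le|u|\le2\sqrt2$ on the singular arc, so the scalar threshold survives. For the Lamé system, $A^\sharp Su$ contains the singular integral $Ru$, which need not be bounded.

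### 5.2. Persistence of Singular Arcs

To prove a converse we must show that a singular arc survives small perturbations on most of its area. No maximum principle is available. We combine a local energy estimate, in the spirit of Bernis' work on compactly supported solutions of fourth order problems [4], with a Marcinkiewicz integral [16, Chapter I].

**Lemma 5.3.** *Let $\Pi\ne0$ be an orthogonal projection in $\mathbb R^2$ and $\delta>0$. Let $v\in H^4(\mathbb R^2,\mathbb R^2)$ have compact support, and let $w\in L^2\cap L^\infty$ satisfy*

$$\Pi w=w,\qquad w\cdot v\ge\delta|\Pi v|\quad\text{a.e.}$$

*Put $f=A^2v+w$. Then, with $C=C(\lambda,\mu,\Pi)$,*

$$|\{\Pi v\neq0\}|\le C\delta^{-2}\|f\|^2,\qquad \|w\|\le C\big(1+\delta^{-1}\|w\|_{L^\infty}\big)\|f\|.$$

*Proof.* Dividing by $\delta$, we may assume $\delta=1$. Put $\psi=\Pi v$.

*Step 1: an equation for $\psi$.* Let $\Lambda(\xi)$ be the inverse of the restriction of $\Pi A(\xi)^{-2}$ to the range of $\Pi$. This symbol is real, even and homogeneous of degree four. For $\xi\neq0$ it is smooth, symmetric and positive definite. From $\hat\psi=\Pi A(\xi)^{-2}(\hat f-\hat w)$ we get

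$$\Lambda\psi+w=\tilde f,\qquad\|\tilde f\|\le C\|f\|. \tag{5.3}$$

Away from the origin, the kernel of $\Lambda$ is smooth and homogeneous of degree $-6$.

*Step 2: contact discs.* Let $\varepsilon>0$ be a small constant, to be fixed below. Put

$$s=(|\psi|/\varepsilon)^{1/4},\qquad \rho(x)=\max_{y}\big(s(y)-|x-y|\big).$$

Then $\rho\ge s$, and $\rho$ is 1-Lipschitz with compact support. Call the open disc $D_{\rho(y)}(y)$ a *contact disc* if $\rho(y)=s(y)>0$.

Suppose that $\rho(x)>0$ and that the maximum is attained at $y$. Then

$$s(y)=\rho(x)+|x-y|\ge\rho(y)\ge s(y).$$

Hence the contact discs cover the set $W=\{\rho>0\}$, which contains $\{\psi\ne0\}$.

Define

$$I(x)=\int_W\frac{\rho(x')^4}{(\rho(x')+|x-x'|)^6}\,dx'.$$

Fubini's theorem gives $\int_{\mathbb R^2}I\,dx=C_0|W|$ with an absolute constant $C_0$.

*Step 3: an estimate on each contact disc.* We claim that there is $C_1$, independent of $\varepsilon$, such that for small $\varepsilon$ every contact disc $D$ satisfies

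$$|D|\le2C_1\varepsilon\int_DI\,dx+\varepsilon^{-2}\int_D|\tilde f|^2\,dx. \tag{5.4}$$

Equation (5.3) and the claim are invariant under the scaling $\psi\mapsto r^{-4}\psi(y+r\,\cdot)$, $\rho\mapsto r^{-1}\rho(y+r\,\cdot)$. So let $D=D_1(0)$. Then

$$|\psi(0)|=\varepsilon,\qquad|\psi|\le\varepsilon\rho^4,\qquad\rho(x)\le1+|x|.$$

With a cutoff, split $\psi=\psi_1+\psi_2$, where $\psi_1$ is supported in $D_3(0)$ and $\psi_2$ vanishes on $D_2(0)$. For $x\in D$ we have $\rho(x')+|x-x'|\le2(1+|x'|)$. The kernel bound therefore gives

$$\sup_D|\Lambda\psi_2|\le C\varepsilon\int\frac{\rho(x')^4}{(1+|x'|)^6}\,dx'\le C_1\varepsilon\inf_DI.$$

This defines $C_1$.

Assume that (5.4) fails. Then $|\Lambda\psi_2|\le\frac12$ on $D$ and $\|\tilde f\|_{L^2(D)}\le\sqrt\pi\,\varepsilon$. Take $\eta\in C_c^\infty(D)$ with $0\le\eta\le1$ and $\eta=1$ on $D_{1/2}(0)$. Testing (5.3) with $\eta^4\psi$ and using $w\cdot\psi\ge|\psi|$ yields

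$$(\Lambda\psi_1,\eta^4\psi)+\frac12\int\eta^4|\psi|\,dx\le C\varepsilon^2.$$

Define $V$ by $\hat V=A(\xi)^{-2}\Lambda(\xi)\hat\psi_1$. The multiplier is bounded, so $V\in H^4$ and $\|V\|\le C\varepsilon$. Moreover $\Pi V=\psi_1$, and $A^2V=\Lambda\psi_1$ takes values in the range of $\Pi$. Thus

$$(\Lambda\psi_1,\eta^4\psi)=(A^2V,\eta^4V).$$

Lemma 2.3 now gives

$$\|\eta^2\psi\|_{H^2}^2+\int\eta^4|\psi|\,dx\le C\varepsilon^2.$$

So $\psi/\varepsilon$ is bounded in $C^{0,1/2}(D_{1/2}(0))$, independently of $\varepsilon$, and has modulus one at the origin. Its $L^1$ norm on this disc is therefore at least a fixed positive constant. The same norm is at most $C\varepsilon$, which is a contradiction for small $\varepsilon$.

*Step 4: the two estimates.* By Vitali's covering lemma there are disjoint contact discs $D^i$ with $|W|\le25\sum|D^i|$. Summing (5.4) gives

$$|W|\le50C_0C_1\varepsilon|W|+25\varepsilon^{-2}\|\tilde f\|^2.$$

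We fix $\varepsilon$ so small that the first term can be absorbed. This proves the first estimate.

For the second, put $w_0=w1_{\{\psi=0\}}$. The multiplier $\Theta=|\xi|^4\Lambda(\xi)^{-1}$ is bounded and uniformly positive definite, and $\Delta^2\psi=\Theta(\tilde f-w)$. By locality, $(\Delta^2\psi,w_0)=0$. Hence

$$c\|w_0\|^2\le(\Theta w_0,w_0)=\big(\Theta(\tilde f-(w-w_0)),w_0\big).$$

The first estimate gives $\|w-w_0\|\le C\|w\|_{L^\infty}\|f\|$, and the claim follows. ∎

### 5.3. Completeness of the Structure Theorem

We can now show that compatibility is the only restriction that survives changes of the target near one point.

**Theorem 5.4.** *Let $z\in L^2(\Omega,\mathbb R^2)$ and $x_0\in\Omega$. Let $u$ be admissible and $E\subset\Omega$ measurable. The following are equivalent.*

*(i) $u$ is compatible with $z$ on $E$.*

*(ii) There are $h_k\in C_c^\infty(\Omega\cap D_{1/k}(x_0),\mathbb R^2)$ such that $u_k=u_{z+h_k}$ converges to $u$ weakly in $L^2(\Omega)$ and strongly in $L^2(E)$.*

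*If (i) holds, the $h_k$ can be chosen so that, in addition,*

$$\big|(E\cap\mathcal A_F(u))\setminus\mathcal A_F(u_k)\big|\to0\quad\text{for every face }F. \tag{5.5}$$

No bound on the size of $h_k$ is asserted.

*Proof.* Assume (ii), and pass to a subsequence that converges a.e. on $E$. For almost every $x\in E\cap\mathcal A_F(u)$ and all large $k$, the value $u_k(x)$ lies in the relative interior of a face containing $F$, and $h_k$ vanishes near $x$. We apply Theorem 5.2, the remark after (5.2), and the locality of $Z_n$ and $A_n^\sharp$. They show that the condition of Definition 5.1 for $F$ holds at $x$, with $Su_k$ in place of $Su$, for all large $k$. Since $Su_k\rightharpoonup Su$ in $H^2_{\rm loc}$, we obtain (i).

Now assume (i). Put

$$P=Sz-S^2u,\qquad \hat p=\sum_Fc_F1_{\mathcal A_F(u)}.$$

The field $P$ is continuous in $\Omega$, and $u\in\partial g^*(\hat p)$ a.e.

*Step 1: reduction to compact sets.* Up to a set of arbitrarily small measure, $E\cap\mathcal A_F(u)$ is filled by a compact subset $K_F\not\ni x_0$ with the following properties.

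* There is $\delta>0$ such that $u(x)+v\in F$ whenever $x\in K_F$, $v\in T_F$ and $|v|\le\delta$.
* We have $\Pi_FP=\Phi_F$ on $K_F$ for some $\Phi_F\in C^4(\mathbb R^2,T_F)$.
* At every point of $K_F$, the fourth order Taylor polynomial $\beta$ of $\Phi_F$ satisfies $\Delta^2\beta=0$ if $F$ is an edge, and $A\beta=0$ if $F$ is a polygon.

For the second property we take finitely many disjoint compact pieces in Definition 3.1 and join the $C^4$ functions by cutoffs. The third property holds a.e. by (i) and (5.2), so it holds everywhere after shrinking $K_F$.

The weak topology is metrisable on the admissible set. By a diagonal argument it therefore suffices to prove (ii) and (5.5) with $\bigcup_FK_F$ in place of $E$.

*Step 2: construction of $h_k$.* We construct $h_k$ so that $e_k=P+Sh_k-\hat p$ has three properties.

(a) $e_k\to0$ in measure on $\Omega$.

(b) There are sets $G_{F,k}\subset K_F$ with $|K_F\setminus G_{F,k}|\to0$ and $\sup_{G_{F,k}}|e_k|\to0$.

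(c) On $G_{F,k}$ we have $\Pi_Fe_k=\psi_{F,k}$, where $\psi_{F,k}\in C^4_c(\Omega,T_F)$ tends to zero in $C^4$.

Fix a large $k$ and put $O=D_{1/k}(x_0)$. Consider the closed squares $Q\subset\Omega\setminus\overline O$ of a grid of width $r$. For small $r$ they cover all the sets $K_F$, and none of them meets two of these sets. Let $Q'\subset Q''$ be the concentric closed squares of sides $(1-2/k)r$ and $(1-1/k)r$. Choose cutoffs $\eta_Q$ that are supported in $Q''$, equal one on $Q'$, and satisfy $|\nabla^j\eta_Q|\le C(k/r)^j$ for $j\le 4$.

To each $Q$ we assign a polynomial $q_Q$ with $Aq_Q=0$. If $Q$ meets no $K_F$, let $q_Q$ be the mean value of $\hat p-P$ on $Q$.

If $Q$ meets $K_F$, pick $x_Q\in Q\cap K_F$ and let $\beta_Q$ be the Taylor polynomial of $\Phi_F$ at $x_Q$. There is a polynomial $\tilde q_Q$ with

$$A\tilde q_Q=0,\qquad\Pi_F\tilde q_Q=\beta_Q.$$

Indeed, we take $0$ for a vertex, take $\beta_Q$ for a polygon, and use Lemma 2.1 for an edge. We make this choice linearly in the Taylor coefficients, in the variable $x-x_Q$. Then $\nabla\tilde q_Q$ is bounded on $Q$, uniformly in $Q$ and $r$. Put

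$$q_Q=c_F-\tilde q_Q-(\operatorname{Id}-\Pi_F)(P-\tilde q_Q)(x_Q).$$

Then $P+q_Q=c_F$ at $x_Q$, and $\Pi_F(q_Q-c_F)=-\beta_Q$.

Let $r\to0$ with $k$ fixed. On the squares that meet $K_F$ we have $P+q_Q\to c_F$ uniformly. The part of these squares outside the compact set $K_F$ has measure tending to zero. Consequently the piecewise defined field $P+q_Q$ tends to $\hat p$ in measure on $\Omega\setminus O$. Taylor's theorem gives $|\nabla^j(\Phi_F-\beta_Q)|=o(r^{4-j})$ on $Q$ for $j\le4$, uniformly in $Q$. Hence

$$\sum_{Q\cap K_F\ne\emptyset}\eta_Q(\Phi_F-\beta_Q)\to0\quad\text{in }C^4.$$

Fix $r$ so that all these errors are below $1/k$. By Lemma 2.2, choose $h_k\in C_c^\infty(O,\mathbb R^2)$ with $Sh_k$ so close to $q_Q$ in $C^4(Q'')$, for all $Q$, that the additional errors, including those after multiplication by $\eta_Q$, are below $1/k$. Set

$$G_{F,k}=K_F\cap\bigcup_QQ',\qquad \psi_{F,k}=\sum_{Q\cap K_F\ne\emptyset}\eta_Q\big(\Phi_F+\Pi_F(Sh_k-c_F)\big).$$

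Since $|\bigcup(Q\setminus Q')|\le4|\Omega|/k$ and $|O|\to0$, properties (a), (b) and (c) hold.

*Step 3: weak convergence.* Let $w_k=u_k-u$, and let $p_k$ be the adjoint state for $z+h_k$. Then

$$p_k-\hat p=e_k-S^2w_k.$$

Monotonicity of $\partial g^*$ gives $w_k\cdot S^2w_k\le w_k\cdot e_k$ a.e. For $\theta>0$ we use this inequality on $\{|e_k|\le\theta\}$ and the Cauchy–Schwarz inequality on the complement. As $w_k$ is uniformly bounded,

$$\|Sw_k\|^2=(w_k,S^2w_k)\le C\theta+C|\{|e_k|>\theta\}|^{1/2}.$$

By (a) we get $Sw_k\to0$. Since $S$ is injective, $w_k\rightharpoonup0$. Rellich's theorem then gives $S^2w_k\to0$ in $H^3_{\rm loc}$ and locally uniformly.

*Step 4: strong convergence.* Fix a face $F$ and write $G_k=G_{F,k}$. By (b) and Step 3, $p_k\to c_F$ uniformly on $G_k$. For large $k$, Lemma 4.1 b) shows that $u_k(x)$ maximises $v\mapsto(p_k(x)-c_F)\cdot v$ over $F$, for a.e. $x\in G_k$. If $F$ is a vertex, then $u_k=u$ on $G_k$ and we are done.

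Otherwise put $v_k=\psi_{F,k}-S^2w_k$. By (c), $\Pi_Fv_k=\Pi_F(p_k-c_F)$ on $G_k$. Comparing $u_k(x)$ with the points $u(x)+v$, where $v\in T_F$ and $|v|\le\delta$, we get

$$w_k\in T_F,\qquad w_k\cdot v_k\ge\delta|\Pi_Fv_k|\qquad\text{on }G_k.$$

Given $\theta>0$, choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $K_F$ and $|\operatorname{supp}\chi\setminus K_F|<\theta$. Define $\tilde w_k=w_k$ on $G_k$. Outside $G_k$ define

$$\tilde w_k=\delta\frac{\Pi_F(\chi v_k)}{|\Pi_F(\chi v_k)|},$$

with the convention $0/0=0$. The pair $(\chi v_k,\tilde w_k)$ satisfies the assumptions of Lemma 5.3, and

$$A^2(\chi v_k)+\tilde w_k=\chi A^2\psi_{F,k}+[A^2,\chi]v_k+(\tilde w_k-\chi w_k).$$

The first two terms tend to zero in $L^2$, because the commutator has order three. The last term is uniformly bounded and vanishes outside $\operatorname{supp}\chi\setminus G_k$. Hence

$$\limsup_k\|w_k\|_{L^2(G_k)}\le C\theta^{1/2},$$

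with $C$ independent of $\theta$. So $u_k\to u$ in $L^2(K_F)$.

Finally, $u_k(x)\in\operatorname{ri}F$ at almost every $x\in G_k$ with $|w_k(x)|<\delta$. This gives (5.5). ∎

## 6. Size of the Singular Arc

By Theorems 5.2 and 5.4, the size of the singular arc is governed by how large $n\cdot A^\sharp Su$ can be for admissible $u$. We estimate this from both sides.

### 6.1. Upper Bound

**Theorem 6.1.** *Let $\omega\Subset\Omega$ be measurable. There is $C=C(\omega,\Omega,\Gamma_0,\lambda,\mu)$ such that, for all $\alpha>0$, $z\in L^2(\Omega,\mathbb R^2)$ and $t\ge0$,*

$$|\{x\in\mathcal S(z)\cap\omega:\ m_z(x)\ge t\}|\le Ce^{-t/\tau}.$$

*Proof.* Write $u=u_z$. By Theorem 5.2, (2.1) and (2.2),

$$m_z\le b\max_{n\in\mathcal N}|n\cdot Ru|+C_2\quad\text{a.e. on }\mathcal S(z)\cap\omega,$$

where $C_2$ is independent of $z$ and $\alpha$. Put $s=(t-C_2)/b$. The set in the theorem is covered, up to a null set, by the eight sets

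$$E=\{x\in\Omega:\pm n\cdot Ru\ge s\}.$$

Let $D\supset\Omega$ be a disc. If $|E|>0$, then $|u|\le2\sqrt2$ and (3.1) give

$$s|E|\le|(u,R(1_En))|\le2\sqrt2\,|E|\log\frac{e|D|}{|E|}.$$

Thus $|E|\le e|D|\,e^{(C_2-t)/\tau}$. ∎

### 6.2. Lower Bound

Our next aim is a control that reaches this rate. We use a laminate modelled on Burkholder's extremal martingales [6]. For staircase laminates and their relation to such martingales, see [11] and [5].

For $n\in\mathcal N$ let $v_n$ be the midpoint of an edge of direction $n$, chosen inside $\operatorname{int}U$. In the order in which $\mathcal N$ was listed, we take

$$v_n=(0,1),\quad(1,0),\quad(3/2,3/2),\quad(3/2,-3/2).$$

For $|s|\le\frac12$, the point $v_n+sn$ lies in the relative interior of that edge.

**Lemma 6.2.** *Let $c_1=\frac13e^{-3a/\tau}$. For every open square $Q$, every $n\in\mathcal N$ and every $t\in\mathbb R$ there is $y\in C_c^\infty(Q,\mathbb R^2)$ such that $Ay\in U$ everywhere and*

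$$|\{Ay=v_n,\ n\cdot A^\sharp y=t\}|\ge c_1e^{-|t|/\tau}|Q|.$$

*Proof.* Put $Jy=(a\,n\cdot Ay-n\cdot A^\sharp y)/b$. For $X\in\mathbb R^2\times\mathbb R$ let $\vartheta(X)$ be the supremum of $|G|/|Q|$ over all open $G\subset Q$ with the following property: there is $y\in C_c^\infty(Q,\mathbb R^2)$ with $Ay\in\operatorname{int}U$ everywhere and $(Ay,Jy)=X$ on $G$. Clearly $\vartheta(0,0)=1$ and $\vartheta(-X)=\vartheta(X)$.

*Claim.* Let $X_i=(v^i,\sigma_i)$ for $i=1,2$, with $v^i\in\operatorname{int}U$ and $|\sigma_1-\sigma_2|\le|v^1-v^2|$. If $X=\theta X_1+(1-\theta)X_2$ with $0<\theta<1$, then

$$\vartheta(X_1)\ge\theta\,\vartheta(X).$$

To see this, put $d=v^1-v^2$. As $\xi$ runs through the unit circle, $R(\xi)d$ runs through all vectors of length $|d|$. So we can choose a unit vector $\xi$ with $n\cdot R(\xi)d=\sigma_1-\sigma_2$. Put $\gamma=-A(\xi)^{-1}d$.

Let $y$ and $G$ belong to $X$. Take $\chi\in C_c^\infty(G)$ with $0\le\chi\le1$, equal to one on an open set that fills almost all of $G$. Take a smooth 1-periodic $\varphi$ with $-\theta\le\varphi''\le1-\theta$ and $\varphi''=1-\theta$ on an interval of length almost $\theta$. Add $j^{-2}\chi(x)\varphi(j\xi\cdot x)\gamma$ to $y$. By (2.1), the new value of $(Ay,Jy)$ on $G$ is

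$$X+\chi\,\varphi''(j\xi\cdot x)\,(X_1-X_2)+O(1/j).$$

The main term lies on the segment $[X_1,X_2]$, so $Ay\in\operatorname{int}U$ for large $j$. The error vanishes where $\chi$ is locally constant. So the value is exactly $X_1$ on an open set of measure almost $\theta|G|$. This proves the claim.

Now let $\mathbf e=(1,1)/\sqrt2$ and $0<\varepsilon<\ell<2\sqrt2$. The claim applies to both splittings

$$(0,\sigma)=\frac{\ell}{\ell+\varepsilon}(-\varepsilon\mathbf e,\sigma+\varepsilon)+\frac{\varepsilon}{\ell+\varepsilon}(\ell\mathbf e,\sigma-\ell),$$

$$(-\varepsilon\mathbf e,\sigma+\varepsilon)=\frac{\ell-\varepsilon}{\ell}(0,\sigma+2\varepsilon)+\frac{\varepsilon}{\ell}(-\ell\mathbf e,\sigma+2\varepsilon-\ell).$$

Therefore

$$\vartheta(0,\sigma+2\varepsilon)\ge\frac{\ell-\varepsilon}{\ell+\varepsilon}\,\vartheta(0,\sigma).$$

Starting from $(0,0)$, iterate this $N$ times with $\varepsilon=|\sigma|/(2N)$. Letting $N\to\infty$ and then $\ell\to2\sqrt2$ gives $\vartheta(0,\sigma)\ge e^{-|\sigma|/(2\sqrt2)}$. A last splitting of $(0,\sigma)$ into $(\pm v_n,\sigma)$ gives

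$$\vartheta(v_n,\sigma)\ge\tfrac12e^{-|\sigma|/(2\sqrt2)}.$$

The lemma follows with $\sigma=(a\,n\cdot v_n-t)/b$, since $|n\cdot v_n|\le3$. ∎

**Theorem 6.3.** *Let $z\in L^2(\Omega,\mathbb R^2)$, let $\omega\subset\Omega$ be measurable, and let $O\subset\Omega$ be an open disc. There is $h\in C_c^\infty(O,\mathbb R^2)$ with*

$$|\mathcal S(z+h)\cap\omega|\ge\frac{c_1}{4}\int_\omega e^{-m_z/\tau}\,dx.$$

*Proof.* Denote the integral by $L$ and assume $L>0$. By Lusin's theorem there are disjoint compact sets $K_n\subset\omega\cap Z_n(z)$, $n\in\mathcal N$, such that $A_n^\sharp z$ is continuous on $K_n$, $|A_n^\sharp z|=m_z$ there, and

$$\sum_n\int_{K_n}e^{-m_z/\tau}\,dx\ge\frac L2.$$

We regard $n$ as a piecewise constant function on $K=\bigcup K_n$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $K$.

*Step 1: an almost compatible control.* Take a grid of small width $r$. In each square $Q$ that meets $K_n$, pick $x_Q\in Q\cap K_n$ and apply Lemma 6.2 with $t=A_n^\sharp z(x_Q)$. Let $y_0$ be the sum of the resulting fields. Let $G$ be the part of $K$ covered by the sets provided by the lemma. On $G$ put

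$$d=A_n^\sharp z-n\cdot A^\sharp y_0.$$

As $r\to0$, the part of the chosen squares outside $K$ has measure tending to zero. Uniform continuity of $A_n^\sharp z$ on $K_n$ therefore gives

$$\liminf_{r\to0}|G|\ge\frac{c_1L}{2},\qquad\|d\|_{L^2(G)}\to0.$$

*Step 2: correction.* Let $s$ minimise

$$\tfrac12(M(sn),sn)-(d,s)$$

among scalar functions $s\in L^2(G)$ with $|s|\le\frac12$, extended by zero. Comparison with $s=0$ gives $\|s\|\le2\kappa\|d\|$. Hence $E=\{x\in G:|s|<\frac12\}$ satisfies $|G\setminus E|\to0$. The optimality condition gives

$$n\cdot M(sn)=d\quad\text{a.e. on }E.$$

Put $y=y_0+\chi\,(\mathcal K*(sn))$ and $u=Ay$. Then $Su=y$ and

$$u=Ay_0+sn+[A,\chi](\mathcal K*(sn)).$$

For small $r$, the last term is supported at a fixed positive distance from the chosen squares, and it is bounded by $C\|s\|$. So $u$ is admissible for small $r$.

On $E$, the value $u=v_n+sn$ lies inside an edge of direction $n$, and

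$$n\cdot A^\sharp Su=n\cdot A^\sharp y_0+n\cdot M(sn)=A_n^\sharp z.$$

Thus $u$ is compatible with $z$ on $E$.

*Step 3: realisation.* Fix a small $r$ with $|E|>c_1L/4$. Apply Theorem 5.4 with the centre of $O$ as $x_0$. By (5.5), $|\mathcal S(z+h_k)\cap E|\to|E|$. We take $h=h_k$ for a large $k$. ∎

### 6.3. The Sharp Rate

For measurable $\omega\Subset\Omega$ with $|\omega|>0$, put

$$\Sigma(z,\omega)=\sup\big\{|\mathcal S(z')\cap\omega|:\ z'\in L^2(\Omega,\mathbb R^2),\ z'=z\text{ near }\overline\omega\big\}.$$

**Corollary 6.4.** *For every $z\in L^2(\Omega,\mathbb R^2)$, the estimate (1.2) holds with $c=c_1/4$ and the constant $C$ of Theorem 6.1. In particular:*

*a) $\Sigma(z,\omega)=0$ if and only if $m_z=\infty$ a.e. on $\omega$. This never happens if $z$ is $H^2$ near $\overline\omega$.*

*b) We have*

$$\lim_{t\to\infty}\frac1t\log\Sigma(tz,\omega)=-\frac1\tau\operatorname*{ess\,inf}_\omega m_z .$$

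*c) If $z$ is a quadratic polynomial near $\overline\omega$, then $m_z$ is a constant $m$ on $\omega$, and*

$$c|\omega|e^{-m/\tau}\le\Sigma(z,\omega)\le Ce^{-m/\tau}.$$

*Proof.* For the lower bound, apply Theorem 6.3 with a disc whose closure lies in $\Omega\setminus\overline\omega$. For the upper bound, apply Theorem 6.1 to $z'$ and use that $m_{z'}=m_z$ on $\omega$. Parts a) and c) follow at once.

For b), note that $m_{tz}=t\,m_z$. If the essential infimum is infinite, both sides are $-\infty$ by a). Otherwise, restrict the integral in (1.2) to the set where $m_z<\operatorname{ess\,inf}_\omega m_z+\varepsilon$, which has positive measure. Then let $t\to\infty$ and $\varepsilon\to0$. ∎

For the Poisson ratio $0.3$ used in the computations of [1], we have $\kappa=3.5$ and $\tau\approx4.55$. The constant $\tau$ tends to zero as the components decouple, that is, as $\kappa\to1$. It tends to infinity in the incompressible limit.

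## 7. Conclusion

We asked what the target near a region says about the singular arc in that region. On the edges between control states, the scalar identity $y=z$ becomes one scalar equation for the cofactor operator. Together with $y=z$ on the polygons and the regularity required in Definition 5.1, it describes exactly the strong limits of optimal controls under changes of the target near one point.

For the Lamé system, the only local property of a target that guarantees a multi-bang control is roughness, in the sense that $m_z=\infty$. For all other targets a singular arc can be produced from a distance. In the interior its largest area obeys (1.2), with the sharp constant $\tau$.

Three questions remain open.

* Our upper bound is an interior estimate. The behaviour near corners, and near points where the boundary condition changes, is not covered.
* The two rates match because the diameter of $U$ is twice its circumradius. For control sets such as an equilateral triangle, and in three dimensions, our arguments do not give the sharp rate.
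* The changes of the target come from Runge approximation, and we have no bound on their size. It would be useful to know how large the singular arc can become under changes of prescribed norm.
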